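\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\F{{\mathbb F}}
\def\cQ{{\cal Q}}
\def\cC{{\cal C}}
\def\cV{{\cal V}}
\def\cH{{\cal H}}
\def\cE{{\cal E}}
\def\bphi{\boldsymbol{\phi}}
\def\bOne{\boldsymbol{1}}
\def\bZero{\boldsymbol{0}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{example}[theo]{Example}
\newtheorem{rems}[theo]{Remarks}
\def\EndProof{\hfill{\scriptsize $\Box$}\bigskip}
\def\EndExample{\hfill{\scriptsize $\blacksquare$}}
\numberwithin{equation}{section}

\begin{document}

\title{{\sc Shapley Values: The Optimal Gain over\\ Paired Permutation Sampling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

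\begin{abstract}
\noindent
Shapley values of a game with $q$ players are usually approximated by sampling permutations or by a weighted regression on sampled coalitions. We compare the two approaches at equal cost, for every game. First, we diagonalize their variances simultaneously. Either method can be worse by a factor of order $q$. However, a regression that samples all coalition sizes equally often loses only through the part of the game that depends on the size alone. Removing this part gives an unbiased estimator that is at least as accurate as paired permutation sampling on every game, for the extra cost of at most twelve paired permutations. Second, we study the largest factor by which any adaptive algorithm can reduce the mean squared error of paired permutation sampling on all games at once. As $q\to\infty$, this factor tends to $1$ below $q^{3/2}$ evaluations, and it tends to $3$ between $q^{3/2}$ and $q^{5/2}$ evaluations. For larger polynomial budgets we determine it within a factor of two.
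\end{abstract}

\section{Introduction}

Shapley \cite{Shapley} values distribute the payoff of a cooperative game among its players. In machine learning the players are feature components, the payoff is a prediction, and the main cost of an explanation is the number of times the model is evaluated.

Let $\cQ=\{1,\ldots,q\}$ with $q\ge3$. A game is a value function $\nu$ on the coalitions $\cC\subseteq\cQ$ with $\nu(\emptyset)=0$. We identify a coalition with its indicator vector $z\in\{0,1\}^q$ and write $s(z)$ for its size. The Euclidean norm is $|\cdot|$. For a permutation $\pi$ of the players, let $\cC_{\pi,j}$ be the set of predecessors of $j$, and put
\[
B_\pi(\nu)=\big(\nu(\cC_{\pi,j}\cup\{j\})-\nu(\cC_{\pi,j})\big)_{j=1}^q .
\]
The vector of Shapley values is $\bphi=\bphi(\nu)=\E[B_\pi(\nu)]$, with $\pi$ uniform. The total payoff $\nu(\bOne)$ is regarded as known.

\paragraph{PermutationSHAP} This method averages $B_\pi(\nu)$ over random permutations; see Castro et al.~\cite{Castro}. Its paired version combines each $\pi$ with the reversed permutation $\bar\pi$; see Mitchell et al.~\cite{Mitchell}. One pair needs $2(q-1)$ evaluations of $\nu$. We call this number of evaluations a {\it round}, and we measure all costs in rounds. After $n$ rounds the mean squared error is exactly
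\begin{equation}\label{perm}
\frac{\tr\Sigma}{n},\qquad\text{where }\ \Sigma=\Sigma(\nu)=\Var\Big(\frac{B_\pi(\nu)+B_{\bar\pi}(\nu)}2\Big).
\end{equation}

\paragraph{KernelSHAP} The Shapley values also solve a weighted least squares problem; see Charnes et al.~\cite{Charnes}. Lundberg--Lee \cite{LL} solve this problem on sampled coalitions, Covert--Lee \cite{CL} pair each coalition with its complement, and Musco--Witter \cite{MW} draw the coalition size uniformly. One round pays for $q-1$ complementary pairs.

\paragraph{Contributions}
Mayer--W\"uthrich \cite{MaWu} derive the asymptotic covariances of both paired methods and ask which method should be preferred. In their ten-player example the kernel method is better per evaluation. They nevertheless favor the permutation method, because it recovers the total credit of additively separated groups of players. We study the comparison for all games, and then for all algorithms.

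(1) The variances of paired PermutationSHAP and of paired KernelSHAP with uniform sizes are diagonal in one explicit basis (Theorem \ref{diag}). This tells us for every game which method is better, and by how much.

(2) We give a linear unbiased estimator whose mean squared error after an odd number $n\ge13$ of rounds is at most $\tr\Sigma/(n-11)$, for every game and every $q$ (Theorem \ref{dom}). Additive recovery can be added to it without increasing its first-order error bound.

(3) Our main result, Theorem \ref{main}, concerns the best possible improvement on \eqref{perm} that holds for all games. No algorithm gains a constant factor if $n\ll q^{1/2}$. If $q^{1/2}\ll n\ll q^{3/2}$, the optimal gain is a factor of $3$. Both statements allow adaptive, biased and non-linear algorithms.

\medskip

We add some remarks on earlier work. Error bounds for regression estimators are usually stated in terms of a regression residual or of the size of $\nu$; see \cite{MW}, Witter et al.~\cite{WLM} and Li et al.~\cite{Adalina}. Liu et al.~\cite{Liu} give first-order error formulas for a large class of estimators based on sampled coalitions. Stratifying the marginal contributions is known to improve on permutation sampling per marginal contribution, see Wu et al.~\cite{Wu}, but an isolated marginal contribution costs two evaluations instead of one. Uribarri--Matakos \cite{UM} determine the cost of {\it exact} Shapley values for games of bounded interaction order. Their thresholds are integer powers of $q$, whereas ours are half-integer powers. We are not aware of an earlier version of the variance identity in (1) or of the optimal gains in (3).

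The ingredients of the estimator in (2) are known. They are stratification by size (Kolpaczki et al.~\cite{Kolp}), subtraction of a function of the size \cite{Adalina}, regression adjustment with cross-fitting \cite{WLM,Liu}, and reduction to the odd part of the game (Fumagalli et al.~\cite{Odd}). Our contribution there is the guarantee relative to permutation sampling.

\bigskip

{\bf Organization.} Section \ref{sec2} compares the two methods. Section \ref{sec3} presents the size-centered estimator. Section \ref{sec4} studies the optimal gain, and Section \ref{sec5} concludes. The proofs are in the appendix.

\section{Sampling KernelSHAP versus Sampling PermutationSHAP}\label{sec2}

\subsection{The residual game}

Let $\E_s$ and $\Var_s$ refer to a uniform coalition of size $s$. Let $P=I-\bOne\bOne^\top/q$, and put
\[
w_s=\frac{q}{s(q-s)},\qquad x(z)=Pz,\qquad\text{so that }\ |x(z)|^2=1/w_{s(z)}\ \text{ for }z\neq\bZero,\bOne .
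\]
Let $\cV$ be the space of games that vanish at $\bZero$ and $\bOne$. On $\cV$ we define
\[
\langle g,h\rangle=\sum_{s=1}^{q-1}w_s\,\E_s[gh],\qquad \|g\|^2=\langle g,g\rangle,\qquad
K(g)=\sum_{s=1}^{q-1}w_s\Var_s(g)\le\|g\|^2 .
\]
The weights are those of KernelSHAP, up to normalization. For $|\cC|=s$, the coefficient of $g(\cC)$ in $\phi_j(g)$ is $\binom qs^{-1}/s$ if $j\in\cC$, and $-\binom qs^{-1}/(q-s)$ otherwise. Hence
\begin{equation}\label{shap}
\bphi(g)=\sum_{s=1}^{q-1}w_s\,\E_s[g\,x]\qquad\text{for } g\in\cV .
\end{equation}
For $a\perp\bOne$, the additive game $\ell_a(z)=a^\top z=a^\top x(z)$ lies in $\cV$ and has Shapley values $a$. Thus
\begin{equation}\label{lin}
\langle g,\ell_a\rangle=a^\top\bphi(g),\qquad K(\ell_a)=\|\ell_a\|^2=|a|^2,\qquad \sum_s w_s\,\E_s[xx^\top]=P .
\end{equation}

For a given game $\nu$ we set
\[
\nu^\circ(z)=\frac{\nu(z)+\nu(\bOne)-\nu(\bOne-z)}{2},\qquad
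f(z)=\nu^\circ(z)-\frac{s(z)}q\,\nu(\bOne),\qquad r(z)=\nu^\circ(z)-\bphi^\top z .
\]
We have $(B_\pi(\nu)+B_{\bar\pi}(\nu))/2=B_\pi(\nu^\circ)$, so $\bphi(\nu^\circ)=\bphi$. Both $f$ and the {\it residual game} $r$ lie in $\cV$, and
\begin{equation}\label{fr}
\bphi=\frac{\nu(\bOne)}q\bOne+\bphi(f),\qquad f=r+\ell_{\bphi(f)},\qquad\bphi(r)=\bZero,\qquad r(\bOne-z)=-r(z).
\end{equation}
It therefore suffices to estimate $\bphi(f)$. One round pays for $q-1$ evaluations of $f$.

Consider paired KernelSHAP with size probabilities $p_s=p_{q-s}>0$ and regression weights $w_s/p_s$. Under the efficiency constraint it is the regression of $\nu^\circ$ on $z$. Its error $\delta\perp\bOne$ solves the sample version of
\[
\E\big[(w_s/p_s)\,xx^\top\big]\,\delta=\E\big[(w_s/p_s)\,r\,x\big].
\]
The matrix on the left is $P$, and the right-hand side is $\bphi(r)=\bZero$. As in \cite{MaWu}, $\sqrt n\,\delta$ is therefore asymptotically normal. Its limiting covariance has trace $(q-1)^{-1}\sum_s(w_s/p_s)\E_s[r^2]$. For uniform sizes and for the original choice $p_s\propto w_s$, this trace is
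\begin{equation}\label{T}
T^{\rm unif}=\|r\|^2\qquad\text{and}\qquad T^{\rm orig}=\frac{\sum_sw_s}{q-1}\sum_s\E_s[r^2],
\end{equation}
respectively. These are the numbers to compare with $\tr\Sigma$. We also need the size-centered quantity
\[
\kappa=\kappa(\nu)=K(r)=\sum_{s=1}^{q-1}w_s\Var_s(r).
\]

\subsection{Joint diagonalization}

For $0\le d\le q/2$, let $\cH_d$ be the space of homogeneous multilinear polynomials $h$ of degree $d$ with $\sum_j\partial h/\partial z_j=0$. Let $\cV_d$ be the span of the games in $\cV$ of the form $g(s(z))h(z)$ with $h\in\cH_d$. We call $d$ the harmonic degree. The games in $\cV_0$ depend on the size only. Those in $\cV_1$ are additive on each size, with coefficients that may vary with the size.

\begin{theo}\label{diag}
There are orthogonal decompositions $\cV=\bigoplus_d\cV_d$ and $\cV_d=\bigoplus_k\cV_{k,d}$, where $2\le k\le q$ if $d=0$ and $d\le k\le q-d$ if $d\ge1$, and where $\cV_{k,d}$ consists of polynomials of degree at most $k$. For every game, the components $r_{k,d}$ of its residual vanish unless $k\ge3$ is odd, and
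\[
\tr\Sigma=\sum_{k,d}\lambda_{k,d}\,\|r_{k,d}\|^2,\qquad
T^{\rm unif}=\sum_{k,d}\|r_{k,d}\|^2,\qquad
\kappa=\sum_{k}\sum_{d\ge1}\|r_{k,d}\|^2,
\]
with
\begin{equation}\label{lambda}
\lambda_{k,d}=d+\frac{k(k-1)-d(d-1)}{q}\ \ge\ d .
\end{equation}
\end{theo}

We can write $q\lambda_{k,d}=k(k-1)+d(q-d+1)$. Moreover, $\lambda_{k,d}\le\lambda_{q-d,d}=q-1-d(q-2)/q$. This gives the following bounds.

\begin{cor}\label{cor}
Every game satisfies
\[
\frac6q\,T^{\rm unif}\le\tr\Sigma\le(q-1)\,T^{\rm unif}\qquad\text{and}\qquad\Big(1+\frac6q\Big)\kappa\le\tr\Sigma .
\]
\end{cor}

The first bound is attained on $\cV_{3,0}$, the second on $\cV_{q,0}$ for odd $q$, and the third on $\cV_{3,1}$ for $q\ge4$. Eigenvalues below one occur only for $d=0$. So PermutationSHAP can beat uniform-size KernelSHAP only through the component of $r$ that depends on the size alone. This component contributes nothing to the Shapley values.

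\begin{example}[a cubic game]\normalfont
For $\nu(\cC)=|\cC|^3$ we have $r=s(s-q/2)(s-q)\in\cV_{3,0}$. As $q\to\infty$, we get $\|r\|^2\sim q^6/120$, $\sum_s\E_s[r^2]\sim q^7/840$ and $\sum_sw_s\sim2\log q$. Hence
\[
\frac{T^{\rm unif}}{\tr\Sigma}=\frac q6,\qquad \frac{T^{\rm orig}}{\tr\Sigma}\sim\frac{q\log q}{21},\qquad\kappa=0 .
\]
The ranking per evaluation observed in \cite[Example 3.3]{MaWu} can thus be reversed by an unbounded factor, already at interaction order three.
\EndExample
\end{example}

\begin{rems}\normalfont
The proof identifies $\tr\Sigma$ with the Dirichlet form of the voter model on the complete graph, for which the KernelSHAP weights are a reversible measure. For $d=0$, \eqref{lambda} is the classical spectrum of the Moran model; see Karlin--McGregor \cite{KM}. The weaker inequality $\kappa\le\tr\Sigma$ can also be obtained from the Poincar\'e inequality for product measures. Section \ref{sec4} uses the full spectrum.
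\end{rems}

\section{Size-Centered KernelSHAP}\label{sec3}

\subsection{The estimator}

Corollary \ref{cor} suggests centering within each size. A {\it batch} of $b\ge2$ rounds consists of independent uniform coalitions $Z_{s,1},\ldots,Z_{s,b}$ of each size $1\le s\le q-1$. For $g\in\cV$ put
\begin{equation}\label{batch}
S(g)=\sum_{s=1}^{q-1}\frac{w_s}{b-1}\sum_{i=1}^b\big(g(Z_{s,i})-\bar g_s\big)\,x(Z_{s,i}),\qquad\bar g_s=\frac1b\sum_{i=1}^bg(Z_{s,i}).
\end{equation}
Draw one permutation $\pi$ and two batches, all independent, and let $S_1,S_2$ be the corresponding maps \eqref{batch}. Set
\[
\beta_0=B_\pi(f),\qquad\beta_i=\beta_0+S_i(f-\ell_{\beta_0})\quad\text{for }i=1,2 .
\]
The `Size-Centered KernelSHAP' estimate corrects each of $\beta_1,\beta_2$ with the other batch:
\begin{equation}\label{est}
\widehat\bphi_n=\frac{\nu(\bOne)}q\bOne+\frac12\Big(\beta_1+S_2(f-\ell_{\beta_1})+\beta_2+S_1(f-\ell_{\beta_2})\Big).
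\end{equation}
It costs $n=2b+1$ rounds. It is linear in $\nu$, its entries sum to $\nu(\bOne)$, and its coalitions are drawn in advance. No matrix has to be inverted.

\begin{theo}\label{dom}
For every $q\ge3$, every game and every odd $n\ge5$, the estimator \eqref{est} is unbiased and
\[
\E|\widehat\bphi_n-\bphi|^2\le\frac{\kappa}{n-3}+\frac{4(\kappa+\tr\Sigma)}{(n-3)^2}.
\]
In particular, $\E|\widehat\bphi_n-\bphi|^2\le\tr\Sigma/(n-11)$ for odd $n\ge13$.
\end{theo}

The leading constant $\kappa$ is at most $\min\{\tr\Sigma,T^{\rm unif}\}$. The estimator is exact whenever paired PermutationSHAP is, for instance on bilinear games \cite[Proposition 3.1]{MaWu}.

\subsection{Additive recovery property}

An estimator has the additive recovery property if it returns the exact sums $\sum_{j\in{\cal A}_k}\phi_j$ whenever $\nu(z)=\sum_k\nu_k(z_{{\cal A}_k})$ for a partition $({\cal A}_k)_k$ of $\cQ$. The partition is not known to the estimator. A single paired permutation has this property \cite[Proposition 4.4]{MaWu}, and a non-linear correction transfers it to \eqref{est}.

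Draw $\lceil\sqrt n\rceil$ independent uniform triples $(i,j,\cC)$ with $i\ne j$ and $\cC\subseteq\cQ\setminus\{i,j\}$. Join $i$ and $j$ by an edge if
\begin{equation}\label{second}
\nu(\cC\cup\{i,j\})-\nu(\cC\cup\{i\})-\nu(\cC\cup\{j\})+\nu(\cC)\neq0 .
\end{equation}
Let $\widehat\bphi{}^*_n$ be the orthogonal projection of $\widehat\bphi_n$ onto the affine space of vectors that have the same sum as $B_\pi(\nu^\circ)$ on each connected component.

\begin{prop}\label{rec}
The estimator $\widehat\bphi{}_n^*$ has the additive recovery property for every odd $n\ge5$ and every outcome of the sampling. For every fixed game, $\limsup_{n\to\infty}n\,\E|\widehat\bphi{}^*_n-\bphi|^2\le\kappa$.
\end{prop}

Unlike Theorem \ref{dom}, this error statement is not uniform over games.

\section{The optimal gain over PermutationSHAP}\label{sec4}

An {\it $n$-round algorithm} is any randomized procedure that knows $\nu(\bOne)$, evaluates $\nu$ on at most $2n(q-1)$ further coalitions, and returns a vector $\widehat\bphi$. It may choose each coalition after seeing the earlier values, and it need not use pairs. The {\it optimal gain} $G(q,n)$ is the supremum of all $G$ for which some $n$-round algorithm satisfies
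\begin{equation}\label{gain}
\E|\widehat\bphi-\bphi(\nu)|^2\le\frac1G\,\frac{\tr\Sigma(\nu)}{n}\qquad\text{for every game }\nu .
\end{equation}
By \eqref{perm}, $G(q,n)\ge1$. We write $a\ll b$ if $a/b\to0$.

\begin{theo}\label{main}
Let $q\to\infty$ and $n=n(q)\ge1$.
\begin{itemize}
\item[(a)] If $n\ll q^{1/2}$, then $G(q,n)\to1$.
\item[(b)] If $q^{1/2}\ll n\ll q^{3/2}$, then $G(q,n)\to3$.
\item[(c)] If $q^{t-1/2}\ll n\ll q^{t+1/2}$ for a fixed integer $t\ge2$, then
\[
t+1\le\liminf G(q,n)\le\limsup G(q,n)\le2t+1 .
\]
\end{itemize}
\end{theo}

By (a), the estimator \eqref{est} attains the optimal gain for $1\ll n\ll\sqrt q$. By (b), in the next range of budgets one third of the evaluations asymptotically suffices to match paired PermutationSHAP on every game, and no smaller fraction does. The theorem follows from two propositions.

\begin{prop}\label{lower}
Fix an integer $t\ge0$. If $n\ll q^{t+1/2}$, then $\limsup G(q,n)\le2t+1$.
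\end{prop}

\begin{prop}\label{upper}
Fix an integer $t\ge1$. If $n\gg q^{t-1/2}$, then $\liminf G(q,n)\ge\max\{3,t+1\}$. This is achieved by linear, unbiased and non-adaptive estimators.
\end{prop}

\begin{rems}\normalfont
\begin{itemize}
\item Formula \eqref{lambda} explains the half-integer exponents. For fixed $d$, about $\sqrt q$ values of $k$ have a bounded eigenvalue. The corresponding games span a space of dimension of order $q^{d+1/2}$. With more evaluations than this, their contribution can be learned and removed.
\item Learning alone gives a gain of $2$ in part (b), since the budget is too small to learn $d=2$. We cancel that component by a second kind of antithetic sampling. Coalitions are drawn in weakly correlated clusters, built from an elliptic quadric over a finite field. The cubes of the correlations sum to almost zero, and their fourth powers sum to almost one.
\item These clusters are large, and we do not propose them for small $q$. The estimator \eqref{est} is the practical one.
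\end{itemize}
\end{rems}

\section{Conclusions}\label{sec5}

Neither paired KernelSHAP nor paired PermutationSHAP is better on all games. If the kernel method samples all sizes equally often and centers within each size, it is at least as good on every game, up to an overhead of twelve rounds. Additive recovery can be restored at no first-order cost for a fixed game. The best gain over permutation sampling that can be guaranteed is asymptotically $1$ below $q^{3/2}$ evaluations, and $3$ from there up to $q^{5/2}$ evaluations.

All comparisons concern the total squared error, not each player separately. We have not determined the exact constants in Theorem \ref{main}(c), nor the behavior at the thresholds. We also do not know whether Proposition \ref{rec} has a version that is uniform over games.

\appendix
\section{Proofs}

\noindent{\bf Proof of Theorem \ref{diag}.}
{\it Step 1: the Dirichlet form.} Let $\cC_s$ be the set of the first $s$ players of a uniform permutation. The entries of $B_\pi(g)$ are the increments of $g$ along this chain. For $g\in\cV$ put
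\begin{equation}\label{dir}
\cE(g)=\E|B_\pi(g)|^2=\sum_{s=1}^q\E\big[(g(\cC_s)-g(\cC_{s-1}))^2\big].
\end{equation}
Since $B_\pi(\nu^\circ)-\bphi=B_\pi(r)$, we have $\tr\Sigma=\cE(r)$.

Given $\cC_s$, the coalitions $\cC_{s-1}$ and $\cC_{s+1}$ arise by removing and by adding a uniform player. Summation by parts shows that the symmetric bilinear form of $\cE$ is $\langle Ag,g'\rangle$, where for $|\cC|=s$
\[
(Ag)(\cC)=\frac{q-s}q\sum_{j\in\cC}\big(g(\cC)-g(\cC\setminus\{j\})\big)+\frac sq\sum_{j\notin\cC}\big(g(\cC)-g(\cC\cup\{j\})\big).
\]
In particular, $A$ is self-adjoint on $\cV$.

{\it Step 2: harmonic polynomials.} We use the following classical facts; see Filmus \cite{Filmus}. The dimension of $\cH_d$ is $\binom qd-\binom q{d-1}$. Every function on the coalitions of size $s$ is the restriction of a unique sum $\sum_{d\le\min(s,q-s)}h_d$ with $h_d\in\cH_d$. Summands of different degrees are orthogonal under $\E_s$.

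A polynomial $h\in\cH_d$ is invariant under translations along $\bOne$, so $h(\bOne-z)=(-1)^dh(z)$. It vanishes on sizes below $d$, and hence on sizes above $q-d$. It follows that $\cV=\bigoplus_d\cV_d$ orthogonally.

Homogeneity gives $\sum_{j\in\cC}\partial_jh(\cC)=d\,h(\cC)$. Since $\sum_j\partial_jh=0$, the sum over $j\notin\cC$ is $-d\,h(\cC)$. By multilinearity,
\[
\sum_{j\in\cC}h(\cC\setminus\{j\})=(s-d)\,h(\cC),\qquad\sum_{j\notin\cC}h(\cC\cup\{j\})=(q-s-d)\,h(\cC).
\]
Therefore $A$ maps $g(s)h$ to $(A_dg)(s)\,h$, where
\[
(A_dg)(s)=d\,g(s)+\frac{(q-s)(s-d)}q\big(g(s)-g(s-1)\big)+\frac{s(q-s-d)}q\big(g(s)-g(s+1)\big).
\]

{\it Step 3: the spectrum.} Expanding gives
\[
A_d\,s^i=\Big(d+\frac{i(i+2d-1)}q\Big)s^i+\text{terms of lower degree}.
\]
For $d\ge1$, the functions on $\{d,\ldots,q-d\}$ are the polynomials of degree at most $q-2d$. For $d=0$, we take the polynomials of degree at most $q$ that vanish at $0$ and $q$; this space is invariant under $A_0$. In both cases $A_d$ is triangular with distinct diagonal entries. So it has a unique monic eigenpolynomial $g_{i,d}$ of each admissible degree $i$. Put
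\[
\cV_{k,d}=\{g_{k-d,d}(s(z))\,h(z):h\in\cH_d\}.
\]
On this space $A$ is multiplication by $\lambda_{k,d}$. For fixed $d$ these spaces are orthogonal, because $A$ is self-adjoint.

The operator $A_d$ commutes with $s\mapsto q-s$, so $g_{i,d}(q-s)=(-1)^ig_{i,d}(s)$. Thus complementation acts on $\cV_{k,d}$ as $(-1)^k$, and by \eqref{fr} only odd $k$ occur in $r$. The only space with $k=1$ is $\cV_{1,1}=\{\ell_a:a\perp\bOne\}$, which is orthogonal to $r$ by \eqref{lin} and \eqref{fr}. Finally, $\tr\Sigma=\langle Ar,r\rangle$, $T^{\rm unif}=\|r\|^2$, and $\kappa$ is the squared distance from $r$ to $\cV_0$. This gives the three formulas.
\EndProof

\noindent{\bf Proof of Theorem \ref{dom}.}
We first show that for every $g\in\cV$
\begin{equation}\label{Sbound}
\E[S(g)]=\bphi(g),\qquad\E|S(g)-\bphi(g)|^2\le\frac{K(g)}{b-1}.
\end{equation}
Fix $s$, and write $Y_i=g(Z_{s,i})-\E_s[g]$, $x_i=x(Z_{s,i})$, $c=\E_s[gx]$ and $v=\Var_s(g)/w_s$. Both $Y_i$ and $x_i$ are centered. The sample covariance in \eqref{batch} equals
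\[
\frac1b\sum_iY_ix_i-\frac1{b(b-1)}\sum_{i\ne j}Y_ix_j .
\]
It has mean $c$, and its two terms are uncorrelated. Since $|x_i|^2=1/w_s$, its total variance is
\[
\frac{v-|c|^2}b+\frac{v+|c|^2}{b(b-1)}\le\frac v{b-1}.
\]
The sizes are sampled independently, so \eqref{Sbound} follows from \eqref{shap}.

By \eqref{lin} and \eqref{fr}, $K(r+\ell_a)=\kappa+|a|^2$. Also $\E|\beta_0-\bphi(f)|^2=\tr\Sigma$. Hence $f_0=f-\ell_{\beta_0}$ satisfies
\begin{equation}\label{pilot}
\E[K(f_0)]=\kappa+\tr\Sigma .
\end{equation}
Define the centered random linear maps $\Delta_i=S_i-\bphi(\cdot)$. Then $\beta_i=\bphi(f)+\Delta_if_0$ and $f-\ell_{\beta_i}=r-\ell_{\Delta_if_0}$. Consequently,
\[
\widehat\bphi_n-\bphi=\frac12\big(\Delta_1r+\Delta_2r\big)-\frac12\big(\Delta_2\ell_{\Delta_1f_0}+\Delta_1\ell_{\Delta_2f_0}\big).
\]
Each term in the second bracket has conditional mean zero given $\pi$ and either one of the two batches. So the estimator is unbiased and the two brackets are uncorrelated.

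By \eqref{Sbound}, the first bracket contributes at most $\kappa/(2(b-1))$. Applying \eqref{Sbound} twice and then \eqref{pilot} gives
\[
\E|\Delta_2\ell_{\Delta_1f_0}|^2\le\frac{\E|\Delta_1f_0|^2}{b-1}\le\frac{\kappa+\tr\Sigma}{(b-1)^2}.
\]
By symmetry and convexity, the second bracket contributes at most this amount. As $2(b-1)=n-3$, the first claim follows. For the second claim, use $\kappa\le\tr\Sigma$ and $(N+8)/N^2\le1/(N-8)$ with $N=n-3$.
\EndProof

\noindent{\bf Proof of Proposition \ref{rec}.}
The difference in \eqref{second} vanishes if $i$ and $j$ lie in different blocks of an additive decomposition. Each block is therefore a union of connected components. Its sum under $\widehat\bphi{}^*_n$ equals its sum under $B_\pi(\nu^\circ)$, which is exact.

Now fix $\nu$, and consider the graph of all pairs $\{i,j\}$ for which \eqref{second} holds for some $\cC$. If $\{i,j\}$ is not an edge, no monomial in the multilinear expansion of $\nu$ contains $z_iz_j$. So the components of this graph give an additive decomposition. The sample finds all its edges, except with probability $O(e^{-c\sqrt n})$ for some $c=c(q)>0$. If all edges are found, the affine space contains $\bphi$, and the projection does not increase the error. In any case the error is bounded uniformly in $n$. Theorem \ref{dom} completes the proof.
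\EndProof

\noindent{\bf Proof of Proposition \ref{lower}.}
We average \eqref{gain} over a Gaussian random game. The reduction to linear estimators in Step 3 is standard \cite{TWW}. Step 4 adapts the trace and rank argument behind the bound of Welch \cite{Welch}.

{\it Step 1: the random game.} Put $m=n(q-1)$. By assumption there are integers $J=J(q)$ with
\begin{equation}\label{J}
J\gg\sqrt q\qquad\text{and}\qquad nJ\ll q^{t+1}.
\end{equation}
Let $\psi_s$ be the unit vector proportional to $\big((J-|i-\min(s,q-s)|)_+\big)_{i\in\mathbb Z}$. Before normalization this vector has squared norm at least $2J^3/3$, and squared distance $2J$ from its shift by one. Hence
\[
\psi_s=\psi_{q-s},\qquad|\psi_s-\psi_{s-1}|^2\le3/J^2,
\]
and each $\psi_s$ is orthogonal to $\psi_{s'}$ for all but at most $8J$ sizes $s'$. For $z\ne\bZero,\bOne$ set
\[
u(z)=\frac{x(z)}{|x(z)|},\qquad\Psi(z)=u(z)^{\otimes t}\otimes\psi_{s(z)},\qquad F(z)=x(z)\otimes\Psi(z)\otimes\Psi(z),
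\]
and let $F(\bZero)=F(\bOne)=0$. All these vectors lie in finite-dimensional Euclidean spaces. We have $|\Psi|=1$, $\Psi(\bOne-z)=(-1)^t\Psi(z)$ and $F(\bOne-z)=-F(z)$. For $\tau>0$ define
\[
\nu(z)=\Gamma^\top F(z)+\tau\,\alpha^\top x(z)+\tau\,h(z).
\]
Here $\Gamma$, $\alpha$ and $h$ are independent, and $\Gamma$ and $\alpha$ are standard Gaussian vectors. The game $h\in\cV$ takes one independent standard Gaussian value $h(z)=h(\bOne-z)$ on each complementary pair other than $\{\bZero,\bOne\}$. Then $\nu(\bOne)=0$ and $\nu^\circ=\Gamma^\top F+\tau\alpha^\top x$.

{\it Step 2: the permutation variance.} An additive term does not change $\Sigma$. By \eqref{dir},
\[
\E[\tr\Sigma]\le\sum_{s=1}^q\E|F(\cC_s)-F(\cC_{s-1})|^2 .
\]
The terms $s=1$ and $s=q$ are at most $1$. In the other terms, mark the quantities at $\cC_{s-1}$ by a prime. We have $x^\top x'=(s-1)(q-s)/q\ge0$, $|x-x'|\le1$ and $|x||x'|\le q/4$. With $\rho=u^\top u'\in[0,1]$ and $c=\psi_s^\top\psi_{s-1}\in[0,1]$,
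\begin{align*}
|F-F'|^2&=(|x|-|x'|)^2+2|x||x'|\big(1-\rho^{2t+1}c^2\big)\\
&\le(|x|-|x'|)^2+2|x||x'|\big((2t+1)(1-\rho)+2(1-c)\big)\\
&\le(2t+1)|x-x'|^2+\frac q2\,|\psi_s-\psi_{s-1}|^2\ \le\ 2t+1+\frac{3q}{2J^2}.
\end{align*}
By \eqref{J} we obtain, uniformly in $\tau$,
\begin{equation}\label{energy}
\E[\tr\Sigma]\le(2t+1+o(1))\,q .
\end{equation}

{\it Step 3: reduction to paired linear estimators.} For a set $X$ of at most $2m$ coalitions other than $\bZero,\bOne$, write $\nu_X=(\nu(z))_{z\in X}$ and
\[
R_\tau(X)=\E\big|\bphi-\E[\bphi\,|\,\nu_X]\big|^2 .
\]
Fix the internal randomness of an $n$-round algorithm. The event that it evaluates exactly the set $X$ is determined by $\nu_X$, and so is its output on that event. The vector $\bphi-\E[\bphi\,|\,\nu_X]$ is centered and independent of $\nu_X$. Summing over $X$ shows that the average squared error of the algorithm is at least $\min_XR_\tau(X)$.

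The conditional expectation is linear in $\nu_X$. Thus $R_\tau(X)$ is the minimum of $\E|\sum_zy_z\nu(z)-\bphi|^2$ over vectors $y_z\in\R^q$ that vanish for $z\notin X$. By \eqref{shap} and $\bphi(h)=\bZero$, this expectation equals
\begin{equation}\label{pen}
\Big|\sum_zy_z\otimes F(z)-\sum_sw_s\E_s[x\otimes F]\Big|^2+\tau^2\Big|\sum_zy_zx(z)^\top-P\Big|^2+\tau^2\sum_{\{z,\bOne-z\}}|y_z+y_{\bOne-z}|^2,
\end{equation}
where matrices carry the Frobenius norm.

Let $\tau\to\infty$ with $q$ fixed. There are finitely many sets $X$. For each of them, the expressions inside the norms in \eqref{pen} jointly range over a closed affine space. If the minimum of \eqref{pen} stays bounded, the minimizing points of that space have a limit point at which the last two terms vanish. Hence $\lim_\tau\min_XR_\tau(X)$ is at least the infimum of the first term of \eqref{pen} over all $y$ that are supported on at most $2m$ coalitions and satisfy
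\begin{equation}\label{constr}
y_{\bOne-z}=-y_z,\qquad\sum_zy_zx(z)^\top=P .
\end{equation}

{\it Step 4: trace and rank.} After regrouping the tensor factors, the first term of \eqref{pen} is $|M-\Phi|^2$, where
\[
M=\sum_z\big(y_z\otimes\Psi(z)\big)\big(x(z)\otimes\Psi(z)\big)^\top,\qquad
\Phi=\sum_{s=1}^{q-1}\E_s\big[(u\otimes\Psi)(u\otimes\Psi)^\top\big].
\]
By \eqref{constr}, $z$ and $\bOne-z$ contribute the same matrix to $M$. So $M$ has rank at most $m$. Moreover, $\tr M=\tr P=q-1=\tr\Phi$.

Fix $\varepsilon\in(0,1/2)$, and let $\Phi_\varepsilon$ be the part of the sum $\Phi$ with $\varepsilon q\le s\le(1-\varepsilon)q$. Then $\Phi-\Phi_\varepsilon$ is positive semi-definite. Let $\Pi$ be the orthogonal projection onto the range of $M$, so that $|\Pi|\le\sqrt m$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{rank}
\sqrt m\,|M-\Phi|\ge\tr\big(\Pi(M-\Phi)\big)=\tr\big((I-\Pi)\Phi\big)\ge\tr\big((I-\Pi)\Phi_\varepsilon\big)\ge\tr\Phi_\varepsilon-\sqrt m\,|\Phi_\varepsilon| .
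\end{equation}
We have $\tr\Phi_\varepsilon\ge(1-2\varepsilon)q-1$ and
\[
|\Phi_\varepsilon|^2=\sum_{\varepsilon q\le s,s'\le(1-\varepsilon)q}(\psi_s^\top\psi_{s'})^2\ \E\big[(u(Z)^\top u(Z'))^{2t+2}\big],
\]
where $Z,Z'$ are independent and uniform of sizes $s,s'$. The variable $x(Z)^\top x(Z')=Z^\top Z'-ss'/q$ is a centered hypergeometric variable. By Hoeffding's inequality for sampling without replacement \cite{Hoeff}, its modulus exceeds $a$ with probability at most $2e^{-2a^2/q}$. Also $|x(Z)||x(Z')|\ge\varepsilon q/2$. So the expectation above is $O(q^{-t-1})$, with a constant depending only on $t$ and $\varepsilon$.

At most $8Jq$ pairs $(s,s')$ contribute. Hence $m|\Phi_\varepsilon|^2=O(nJq^{1-t})=o(q^2)$ by \eqref{J}. Now \eqref{rank} yields
\[
|M-\Phi|^2\ge(1-2\varepsilon-o(1))^2\,\frac qn .
\]
If an algorithm satisfies \eqref{gain}, then this bound, Step 3 and \eqref{energy} give $G\,(1-2\varepsilon-o(1))^2\le2t+1+o(1)$. Let $q\to\infty$ and then $\varepsilon\to0$.
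\EndProof

For Proposition \ref{upper} we first remove the low harmonic degrees. Let $r_{>t}$ be the component of $r$ in $\bigoplus_{d>t}\cV_d$. From now on, all $o(1)$ terms refer to $q\to\infty$ and are uniform over games.

\begin{lemma}\label{learn}
Fix $t\ge1$ and let $n\gg q^{t-1/2}$. From $o(n)$ non-adaptive rounds one can compute a random game $g\in\cV$, linear in $\nu$, such that
\[
f-g=r_{>t}+\eta,\qquad\eta\in\bigoplus_{d\le t}\cV_d,\qquad\E\|\eta\|^2\le o(1)\tr\Sigma .
\]
\end{lemma}

\noindent{\bf Proof.}
Put $\Lambda=(n/q^{t-1/2})^{1/2}\to\infty$, and assume $\Lambda\ge1$. Let $W$ be the sum of $\cV_0$ and of all $\cV_{k,d}$ with $1\le d\le t$ and $\lambda_{k,d}\le\Lambda$. It contains $\cV_{1,1}$. The condition $\lambda_{k,d}\le\Lambda$ implies $k(k-1)\le\Lambda q$, and hence $k\le2\sqrt{\Lambda q}$. Therefore
\[
D=\dim W\le q+2\sqrt{\Lambda q}\,\binom qt\le3\sqrt\Lambda\,q^{t+1/2}.
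\]
Let $\Pi_W$ be the orthogonal projection onto $W$. By \eqref{fr} and Theorem \ref{diag},
\[
f-\Pi_Wf=r-\Pi_Wr=r_{>t}+\eta_1,\qquad\|\eta_1\|^2\le\tr\Sigma/\Lambda .
\]

Use one round to compute $\beta_0$, and a second to evaluate $f_0=f-\ell_{\beta_0}$ at one uniform coalition $Z_s$ of each size. Define $g_0\in W$ by $g_0(z)=\ell_{\beta_0}(z)+f_0(Z_{s(z)})$ for $z\neq\bZero,\bOne$. By \eqref{pilot},
\[
\E\|f-g_0\|^2=2\,\E[K(f_0)]\le4\tr\Sigma .
\]

We refine $g_0$ by leverage score sampling; compare Cohen--Migliorati \cite{CM}. Let $e_1,\ldots,e_D$ be an orthonormal basis of $W$, and let $k_z=\sum_ie_i(z)e_i$, so that $\|k_z\|^2=k_z(z)$. Draw $z$ with probability $w_{s(z)}\binom q{s(z)}^{-1}k_z(z)/D$. For any $v\in\cV$, the random game $D\,v(z)k_z/k_z(z)$ has mean $\Pi_Wv$, and its expected squared norm is at most $D\|v\|^2$.

Let $g$ be $g_0$ plus the average of $N=\lceil\Lambda D\rceil$ independent copies of this random game for $v=f-g_0$. Then $g\in W$ and $\E\|g-\Pi_Wf\|^2\le4\tr\Sigma/\Lambda$. So $\eta=\eta_1+\Pi_Wf-g$ satisfies $\E\|\eta\|^2\le5\tr\Sigma/\Lambda$. The cost is $2+N/(q-1)=2+O(n/\sqrt\Lambda)=o(n)$ rounds.
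\EndProof

The next lemma provides the antithetic clusters.

\begin{lemma}\label{ovoid}
For each $\varepsilon\in(0,1/4)$ there is an integer $L$ with the following property. For each $p\in[\varepsilon,1-\varepsilon]$ there are Bernoulli$(p)$ variables $\zeta^1,\ldots,\zeta^L$ such that the numbers $\gamma_k=L^{-1}\sum_{a,a'}{\rm Corr}(\zeta^a,\zeta^{a'})^k$ satisfy
\[
\gamma_3\le\varepsilon\qquad\text{and}\qquad\gamma_k\le1+\varepsilon\quad\text{for all }k\ge4 .
\]
\end{lemma}

\noindent{\bf Proof.}
Let $\omega$ be a large odd prime. An elliptic quadric in the three-dimensional projective space over $\F_\omega$ has $\omega^2+1$ points. Exactly $\omega^2+1$ planes meet it in one point, and all other planes meet it in $\omega+1$ points; see Hirschfeld \cite{Hirsch}.

Let $v\in\F_\omega^4$ represent a uniform point of the quadric. Independently, draw a subset $U\subseteq\F_\omega$ whose size lies in $\{\lfloor p\omega\rfloor,\lceil p\omega\rceil\}$ and has mean $p\omega$, and which is uniform given its size. Put $L=\omega^4$. For $a\in\F_\omega^4$, let $\zeta^a$ be the indicator of the event $a^\top v\in U$. It is Bernoulli$(p)$.

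In the rest of the proof, implied constants depend only on $\varepsilon$. The indicators that two distinct field elements lie in $U$ have correlation
\[
c=-\frac1{\omega-1}+\frac{\Var|U|}{\omega(\omega-1)p(1-p)}=-\frac1\omega+O(\omega^{-2}).
\]
Hence ${\rm Corr}(\zeta^a,\zeta^{a'})=\vartheta+(1-\vartheta)c$, where $\vartheta$ is the probability that $(a-a')^\top v=0$. For $(\omega-1)(\omega^2+1)$ non-zero differences $a-a'$ we have $\vartheta=1/(\omega^2+1)$, and the correlation is $-\omega^{-1}+O(\omega^{-2})$. For the other non-zero differences we have $\vartheta=(\omega+1)/(\omega^2+1)$, and the correlation is $O(\omega^{-2})$. Including the terms $a=a'$, we get
\[
\gamma_3=1-\big(1+O(\omega^{-1})\big)+O(\omega^{-2})=O(\omega^{-1}),\qquad\gamma_k\le\gamma_4=1+O(\omega^{-1})\quad\text{for }k\ge4 .
\]
It remains to take $\omega$ large enough.
\EndProof

\noindent{\bf Proof of Proposition \ref{upper}.}
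Compute $g$ by Lemma \ref{learn}. Its Shapley values are known, so it remains to estimate $\bphi(f-g)$ from fresh samples. By \eqref{lambda},
\begin{equation}\label{rest}
\E\|f-g\|^2=\|r_{>t}\|^2+\E\|\eta\|^2\le\Big(\frac1{t+1}+o(1)\Big)\tr\Sigma .
\end{equation}
By \eqref{Sbound}, one batch of $n-o(n)$ rounds gives the gain $t+1-o(1)$. This settles $t\ge2$.

For $t=1$ we replace the batch by clusters. Fix $\varepsilon\in(0,1/4)$, and take $L$ from Lemma \ref{ovoid}.

{\it Step 1: splitting the Shapley values.} Let $\E^p$ refer to a coalition with independent Bernoulli$(p)$ coordinates, and put $\sigma^2=p(1-p)$. Let $b_s$ be the Beta$(s,q-s)$ density. Then
\[
\sigma^{-2}\binom qsp^s(1-p)^{q-s}=w_s\,b_s(p),\qquad\sum_{s=1}^{q-1}b_s(p)=q-1 .
\]
Let $\theta_s\in[0,1]$ be the mass of $b_s$ outside $[\varepsilon,1-\varepsilon]$, so that $\sum_s\theta_s=2\varepsilon(q-1)$. For $v\in\cV$ we obtain $\|v\|^2=\int_0^1\sigma^{-2}\E^p[v^2]\,dp$. From \eqref{shap} we also obtain the following form of Owen's formula \cite{Owen}:
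\begin{equation}\label{split}
\bphi(v)=\int_\varepsilon^{1-\varepsilon}\sigma^{-2}\,\E^p[v\,x]\,dp+\sum_s\theta_sw_s\,\E_s[v\,x].
\end{equation}

To estimate the sum, draw $s$ with probability $\theta_s/(2\varepsilon(q-1))$ and then a uniform coalition $Z$ of size $s$. The vector $Y'(v)=2\varepsilon(q-1)w_s\,v(Z)x(Z)$ is unbiased for the sum, and
\begin{equation}\label{ends}
\E|Y'(v)|^2\le2\varepsilon q\,\|v\|^2 .
\end{equation}

To estimate the integral, draw $p$ uniformly from $[\varepsilon,1-\varepsilon]$. For each player $j$ independently, draw $(Z_j^1,\ldots,Z_j^L)$ as in Lemma \ref{ovoid}. Each coalition $Z^a$ then has independent Bernoulli$(p)$ coordinates. So
\[
Y(v)=\frac{1-2\varepsilon}{L\sigma^2}\sum_{a=1}^Lv(Z^a)\,x(Z^a)
\]
is unbiased for the integral. Jensen's inequality, $|x|^2\le q/4$ and $\sigma^2\ge\varepsilon/2$ give
\begin{equation}\label{crude}
\E|Y(v)|^2\le\frac q\varepsilon\,\|v\|^2 .
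\end{equation}

{\it Step 2: a sharper bound for $v=r_{>1}$.} Fix $p$. Put $\chi_j=(z_j-p)/\sigma$, $\chi=(\chi_j)_{j=1}^q$ and $\chi_I=\prod_{j\in I}\chi_j$. The $\chi_I$ are orthonormal under $\E^p$. Expand $v=\sum_Iv_I\chi_I$, and let $D_p=\sum_I|I|v_I^2$.

On each size, $v$ is orthogonal to all affine functions. Hence $v_I=0$ for $|I|\le1$. The predecessors of a player in a uniform permutation can be generated by drawing $p$ uniformly from $[0,1]$ and including each other player independently with probability $p$. The marginal contribution of player $j$ is $\sigma^{-1}\sum_{I\ni j}v_I\chi_{I\setminus\{j\}}$. With \eqref{dir} and the proof of Theorem \ref{diag}, this gives
\begin{equation}\label{Dp}
\int_0^1\sigma^{-2}D_p\,dp=\cE(v)\le\tr\Sigma .
\end{equation}

We have $\chi_j^2=1+c\chi_j$ with $c=(1-2p)/\sigma$. So $v\chi=\xi+\xi'$, where
\[
\xi_j=\sum_{I\not\ni j}v_I\chi_{I\cup\{j\}},\qquad\xi_j'=\sum_{I\ni j}v_I\big(\chi_{I\setminus\{j\}}+c\chi_I\big).
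\]
Given $p\in[\varepsilon,1-\varepsilon]$, the players are independent. Thus the conditional mean of $\chi_I(Z^a)\chi_{I'}(Z^{a'})$ is ${\rm Corr}(\zeta^a,\zeta^{a'})^{|I|}$ if $I=I'$, and zero otherwise. Lemma \ref{ovoid} gives $\gamma_{k+1}\le(1+\varepsilon)k/3$ for all $k\ge2$. Therefore
\[
\E\Big[\Big|\frac1L\sum_a\xi(Z^a)\Big|^2\,\Big|\,p\Big]=\frac1L\sum_{|I|\ge2}(q-|I|)\,\gamma_{|I|+1}\,v_I^2\le\frac qL\,\frac{1+\varepsilon}3\,D_p .
\]
For $\xi'$, Jensen's inequality gives a bound without the factor $q$:
\[
\E\Big[\Big|\frac1L\sum_a\xi'(Z^a)\Big|^2\,\Big|\,p\Big]\le\E^p|\xi'|^2=(1+c^2)D_p\le\frac2\varepsilon\,D_p .
\]
Now $x=\sigma P\chi$, the matrix $P$ is a contraction, and $\varepsilon$ and $L$ do not depend on $q$. Minkowski's inequality and \eqref{Dp} yield
\begin{equation}\label{sharp}
\E|Y(r_{>1})|^2\le\frac qL\Big(\frac{1+\varepsilon}3+o(1)\Big)\tr\Sigma .
\end{equation}

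{\it Step 3: the budget.} By \eqref{crude} and Lemma \ref{learn}, $\E|Y(\eta)|^2\le o(q)\tr\Sigma$. Since $Y$ is linear, \eqref{sharp} also holds for $Y(f-g)$.

Estimate $\bphi(f-g)$ by the average of $\lfloor(1-2\sqrt\varepsilon)\,n(q-1)/L\rfloor$ copies of $Y(f-g)$ plus the average of $\lfloor\sqrt\varepsilon\,n(q-1)\rfloor$ copies of $Y'(f-g)$, all independent given $g$. Together with Lemma \ref{learn}, this takes at most $n$ rounds for large $q$. By \eqref{split}, the estimate is unbiased given $g$. By \eqref{sharp}, \eqref{ends} and \eqref{rest}, its mean squared error is at most
\[
\Big(\frac{1+\varepsilon}{3(1-2\sqrt\varepsilon)}+\sqrt\varepsilon+o(1)\Big)\frac{\tr\Sigma}n .
\]
Letting $q\to\infty$ and then $\varepsilon\to0$ gives $\liminf G(q,n)\ge3$.
\EndProof

\end{document}
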